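# The Complexity of Bilateralist Judgments over Finite Non-deterministic Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailment in a finite partial non-deterministic matrix is a problem in coNP. We prove a converse: every non-trivial problem in coNP is polynomial-time equivalent to entailment in some finite non-deterministic matrix with one constant. By contrast, if a finite matrix is monadic, or deterministic, or has no constants, then its two-dimensional (multiple-conclusion) entailment is in P or is coNP-complete. For these matrices, proof search also obeys a decidable dichotomy that rests on no complexity assumption. Either a finite calculus with auxiliary judgments proves all valid sequents analytically, without case analysis and in polynomial time, or there are valid sequents whose analytic proofs have exponential length in every sound finite calculus, whatever dimensions and connectives it adds.

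**Keywords:** Two-dimensional consequence · Non-deterministic matrices · Proof search · Complexity

## 1 Introduction

A bilateralist judgment asks whether one may coherently accept some formulas and reject others while withholding acceptance or rejection from still others. Finite matrices with designated and anti-designated values give a semantics for such judgments. Allowing their truth-tables to be partial and non-deterministic [4] brings in many logics that have no ordinary finite-valued semantics. Greati, Marcelino and Marcos [17] gave a finite analytic calculus for every such matrix that is *monadic*, meaning that its language tells its truth-values apart. They also obtained three upper bounds: entailment is in coNP, proof search takes at most exponential time, and it takes polynomial time when no rule branches. This leaves open which complexities actually occur, and when a better calculus could avoid branching.

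Classifications are known for neighbouring problems. Implication is in P or coNP-complete for each fragment of classical logic [11]. The dichotomy theorem for constraint satisfaction [12, 23] yields a dichotomy for systems of equations over finite algebras [20]. Atserias and Ochremiak [3] proved a gap between polynomial and exponential refutations for standard encodings of constraint problems. These results do not apply directly to matrices. A sequent cannot in general say that two formulas have the same value, or that a formula has a given value, and each compound formula is built in only one way.

Our first result is that finite non-deterministic matrices realize *every* non-trivial problem in coNP, up to polynomial-time equivalence (Theorem 1). There is, for instance, a finite matrix whose logic is equivalent to graph non-isomorphism. If P ≠ NP, finite matrices therefore obey no P versus coNP-complete dichotomy, and their tractability is undecidable. The statement is analogous to the theorems of Feder and Vardi [15] on fragments of existential second-order logic. The construction lets a valuation guess an error in an encoded computation, an idea used for undecidability results in [2, 13].

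These matrices are non-deterministic, have a constant, and are not monadic. Our second result is that giving up any one of these three features leaves only P and coNP-completeness (Theorem 2). Under the same hypothesis, the two running times found in [17] reflect a real division. A test on the truth-tables either supplies a calculus with branch-free search, or shows that analytic proofs are exponentially long in all sound finite calculi at once. The lower bound allows new dimensions, new connectives and the reuse of lemmas.

Section 2 fixes terminology and states the facts we borrow. Section 3 proves the first result and Section 4 the second. Section 5 discusses their scope. The proofs of two technical lemmas are in the Appendix.

## 2 Preliminaries

### 2.1 Languages

Signatures $\Sigma$ are finite, and a *constant* is a nullary connective. Formulas are built from denumerably many propositional variables $q,q_1,\dots$. The *size* of a formula is its number of symbols. We write $[n]$ for $\{1,\dots,n\}$. Reductions are polynomial-time many-one reductions.

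### 2.2 Two-dimensional matrices

A *matrix* $\mathbb M$ consists of a finite set $V$ of values, sets $D_{\mathsf Y},D_{\mathsf N}\subseteq V$ of *designated* and *anti-designated* values, and a table $\odot^{\mathbb M}:V^k\to\mathcal P(V)$ for each $k$-ary connective $\odot$. It is *total* if no output is empty, and *deterministic* if no output has two values. A *valuation* is a map $v$ from formulas to $V$ with
$$v(\odot(A_1,\dots,A_k))\in\odot^{\mathbb M}(v(A_1),\dots,v(A_k)).$$
The composition of a valuation with a substitution is a valuation.

The four *attitudes* are $\mathsf Y,\mathsf N,\bar{\mathsf Y},\bar{\mathsf N}$, with $D_{\bar{\mathsf Y}}=V\setminus D_{\mathsf Y}$ and $D_{\bar{\mathsf N}}=V\setminus D_{\mathsf N}$. A *sequent* $\mathfrak s$ is a finite set of *entries* $(\alpha,A)$, where $\alpha$ is an attitude and $A$ a formula. This is a B-sequent of [17] with its four sets merged. The entries with $\mathsf Y$ or $\mathsf N$ form the antecedent, and the others the succedent. We write $|\mathfrak s|$ for the total size and $\mathrm{sub}(\mathfrak s)$ for the set of subformulas.

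A valuation *meets* $(\alpha,A)$ if $v(A)\in D_\alpha$, and is a *countermodel* of $\mathfrak s$ if it meets every entry. A sequent with no countermodel is *valid*, and $\mathrm{Ent}(\mathbb M)$ is the set of valid sequents. One-dimensional multiple-conclusion consequence amounts to the case $D_{\mathsf N}=\varnothing$.

A matrix is *monadic* if for any two distinct values there are an attitude $\alpha$ and a one-variable formula whose possible values lie inside $D_\alpha$ at the first and outside $D_\alpha$ at the second. By [17, Lemma 1], there is then for each value $a$ a finite set $\Delta_a(q)$ of entries such that
$$v\text{ meets all of }\Delta_a(A)\quad\text{iff}\quad v(A)=a. \tag{1}$$
We call a matrix *tame* if it is monadic, or deterministic, or has no constants.

A *component* of $\mathbb M$ is a total matrix $X$ obtained by restricting $\mathbb M$ to a non-empty set of values and keeping a single value $\mathsf c^X$ for each constant $\mathsf c$. We also write $X$ for its set of values. The valuations of $\mathbb M$ are exactly those of its components, as one sees by restricting to the image of a valuation. In a component, every table-respecting map on a subformula-closed set extends to a valuation. Hence $\mathrm{Ent}(\mathbb M)$ is in coNP.

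### 2.3 Calculi with auxiliary judgments

A calculus may use a finite signature $\Sigma'\supseteq\Sigma$ and finitely many *judgment symbols* of any arities, including unary symbols $\mathsf Y$ and $\mathsf N$. A *judgment* is such a symbol applied to $\Sigma'$-formulas. A *rule* $\Gamma/\Theta$ is a pair of finite sets of judgments, and a *calculus* is a finite set of rules. The calculi of [17] have $\Sigma'=\Sigma$ and no further judgment symbols. Each further unary symbol is a further dimension.

A *tree proof* of $\mathfrak s$ starts from the antecedent of $\mathfrak s$. A node containing $\Gamma$ may be expanded by a substitution instance $\Gamma/\Theta$ of a rule, giving one child for each member of $\Theta$, which is added to the node's judgments. A branch closes when $\Theta$ is empty, or when it contains $\mathsf Y(A)$ for an entry $(\bar{\mathsf Y},A)$ or $\mathsf N(A)$ for an entry $(\bar{\mathsf N},A)$. All branches must close.

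For lower bounds we allow lemmas to be reused. Read a rule instance $\Gamma/\Theta$ as the clause consisting of $\Theta$ and the negations of the members of $\Gamma$. Read the entries of $\mathfrak s$ as unit clauses $\mathsf Y(A)$, $\mathsf N(A)$, $\neg\mathsf Y(A)$, $\neg\mathsf N(A)$. A *proof* of $\mathfrak s$ is a resolution refutation from these clauses, and its *length* is its number of clauses. As usual for case analyses, a tree proof with $t$ nodes gives a proof of length $O(t+|\mathfrak s|)$.

For a finite set $\Psi$ of $\Sigma'$-formulas, a proof is *$\Psi$-analytic* if every argument of its judgments is in $\mathrm{sub}(\mathfrak s)$, or results from a member of $\Psi$ by substituting members of $\mathrm{sub}(\mathfrak s)$ for its variables. A calculus is *sound* for $\mathbb M$ if every $\Sigma$-sequent that has a proof is valid.

**Proposition 1.** *A calculus is sound iff, for each valuation $v$, some truth assignment to judgments satisfies all rule instances and, on $\Sigma$-formulas, makes $\mathsf Y(A)$ true iff $v(A)\in D_{\mathsf Y}$, and $\mathsf N(A)$ true iff $v(A)\in D_{\mathsf N}$.*

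*Proof.* Such an assignment excludes proofs of the sequents that have $v$ as a countermodel. If there is no such assignment, compactness and the completeness of resolution give a proof of one of these sequents. ∎

**Definition 1.** A matrix *admits branch-free search* if, in some sound calculus, every valid sequent has a $\varnothing$-analytic tree proof of the following form. First, each succedent entry is restated as an auxiliary judgment by one of the rules
$$\varnothing\,/\,\mathsf Y(q),\bar{\mathsf Y}(q)\qquad\qquad\varnothing\,/\,\mathsf N(q),\bar{\mathsf N}(q), \tag{2}$$
the other child closing at once. After that, only rules with at most one succedent are used.

A matrix is *analytically hard* if there are valid sequents $\mathfrak s_n$ of size $O(n)$ such that, for every sound calculus and every finite $\Psi$, all $\Psi$-analytic proofs of $\mathfrak s_n$ have length $2^{\Omega(n)}$.

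There are only polynomially many judgments over $\mathrm{sub}(\mathfrak s)$, so branch-free proofs are found in polynomial time by saturation, as in [17, Theorem 3]. In particular, the two properties exclude each other.

### 2.4 Constraint problems

Let $\mathbb B$ be a finite relational structure. An *instance* is a finite set of elements with constraints $R(x_1,\dots,x_k)$, and a *solution* is a map into $\mathbb B$ that satisfies them. An *$\ell$-strategy* is a non-empty family of partial maps into $\mathbb B$ such that:

- each member has at most $\ell$ elements in its domain and satisfies the constraints within it;
- the family is closed under restriction;
- each member with fewer than $\ell$ elements extends within the family to any further element.

A *polymorphism* is a homomorphism $f:\mathbb B^Z\to\mathbb B$, with $Z$ finite and non-empty. For $\pi:Z\to Z'$, put $f^\pi(b)=f(b\circ\pi)$. An arity-preserving map $\xi$ between sets of operations is *minor-preserving* if $\xi(f^\pi)=\xi(f)^\pi$.

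**Fact 1** ([5, 7, 9, 18]; see the survey [8]). *Let $\ell\ge3$ bound the arities of $\mathbb B$. Exactly one of the following holds, and it is decidable which.*

1. *Every instance with an $\ell$-strategy has a solution. We then say that $\mathbb B$ has bounded width.*
2. *For some prime $p$, there is a minor-preserving map from the polymorphisms of $\mathbb B$ to the operations on $\mathbb Z_p$ that preserve all relations $x+y+z=c$.*

**Fact 2** ([9, 12, 23]). *If $\mathbb B$ has a Siggers polymorphism, that is, one satisfying $f(x,y,z,x)=f(y,x,y,z)$, then solvability in $\mathbb B$ is in P. Otherwise there is a minor-preserving map from its polymorphisms to the projections on $\{0,1\}$.*

## 3 Realizing Every coNP Problem

Fix $L\subseteq\{0,1\}^*$ in NP. We build a matrix in which a sequent can lay out the clauses of a computation for $L$. A valuation either satisfies those clauses or points to a place where they were laid out wrongly. The second option makes all unintended sequents easy.

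By Fagin's theorem in Leivant's normal form (see [14]), the non-empty words of $L$ are defined by a sentence $\exists\bar R\,\forall\bar x\,\varphi$. Here $\varphi$ is quantifier-free and uses, besides $\bar R$, only equality, the successor relation, and predicates for the first position, the last position and the letter 1. We may give all symbols in $\bar R$ the same arity $d\ge1$.

Write $\varphi$ as a conjunction of *clauses*
$$\gamma:\qquad\theta_\gamma(x_1,\dots,x_m)\to\delta_\gamma(x_1,\dots,x_m),$$
where $\theta_\gamma$ does not mention $\bar R$ and $\delta_\gamma$ is a Boolean combination of $\bar R$-atoms. By adding variables, and adding equalities to $\theta_\gamma$, we arrange that no variable occurs twice in $\delta_\gamma$. The number $m\ge1$ may be as large as we wish. Finally, add two clauses whose $\delta_\gamma$ is *true*: the *letter clause*, whose $\theta_\gamma$ says that $x_1$ carries the letter 1, and the *end clause*, whose $\theta_\gamma$ says that $x_1$ is last.

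The signature has:

- a constant $\mathsf o$ and unary connectives $\mathsf s$, $\mathsf b$, ${\sim}$;
- a $d$-ary connective $\mathsf h_R$ for each $R$ in $\bar R$;
- for each clause $\gamma$, a connective $\mathsf k_\gamma$ with one place for each atom of $\delta_\gamma$ and one for each $x_j$ that does not occur in $\delta_\gamma$.

The *numerals* are $\underline 1=\mathsf o$ and $\underline{i+1}=\mathsf s(\underline i)$. For $\bar\imath=(i_1,\dots,i_m)$, form $C_\gamma(\bar\imath)$ by applying $\mathsf k_\gamma$ to its atoms and remaining variables, then replacing each $R$ by $\mathsf h_R$ and each $x_j$ by $\underline{i_j}$. Different pairs $(\gamma,\bar\imath)$ give different formulas.

A *mode* is either $\mathsf{run}$ or a pair $(\gamma,\epsilon)$ with $\epsilon\in\{0,1\}$. Each mode has a complete deterministic finite automaton that reads pairs $(\lambda,J)$, consisting of a letter $\lambda\in\{0,1\}$ and a set $J\subseteq[m]$ of *marks*. The automaton of $\mathsf{run}$ accepts everything. That of $(\gamma,\epsilon)$ accepts when each $j\in[m]$ marks exactly one position $i_j$ and $\theta_\gamma(\bar\imath)$ has truth value $\epsilon$ in the word read. This is a regular condition.

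**Definition 2.** The matrix $\mathbb M_L$ has three kinds of values:

- *plain* values $0$ and $1$;
- *position* values $(\mu,z,\lambda,J,e)$, where $z$ is a state of the automaton of the mode $\mu$, and the bit $e$ may be $1$ only if $z$ is accepting;
- *atom* values $(R,a_1,\dots,a_d,t,e)$, where the $a_i$ are position values and $t,e$ are bits.

The designated values are $1$ and those with $e=1$. No value is anti-designated. The tables are as follows.

1. $\mathsf o$ outputs all position values $(\mu,z,\lambda,J,e)$ where $z$ is reached from the initial state of $\mu$ by reading $(\lambda,J)$.
2. $\mathsf s(\mu,z,\lambda,J,0)$ consists of all position values $(\mu,z',\lambda',J',e')$ where $z'$ is reached from $z$ by reading $(\lambda',J')$.
3. $\mathsf b(\mu,z,\lambda,J,e)=\{\lambda\}$.
4. On position values, $\mathsf h_R(a_1,\dots,a_d)$ consists of all $(R,a_1,\dots,a_d,t,e)$.
5. Suppose $\mathsf k_\gamma$ receives atom values with the right symbols $R$ in its atom places, and position values elsewhere. These supply a bit $t$ for each atom and a position value for each $x_j$. Suppose these position values have a common mode $\mu$. The output is $\{0\}$ if $\mu=\mathsf{run}$ and the bits falsify $\delta_\gamma$. It is $\{1-\epsilon\}$ if $\mu=(\gamma,\epsilon)$ and, for every $j$, the value for $x_j$ has the mark $j$.
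6. ${\sim}a$ is $\{0\}$ if $a$ is designated, and $\{1\}$ otherwise.
7. Every output not yet specified is $\{0,1\}$.

This matrix is finite and total. A *profile* is a map $\beta$ from formulas to $\{0,1\}$ with $\beta({\sim}A)=1-\beta(A)$. Each valuation *realizes* a profile, namely its pattern of designation. If some numeral has $\beta(\underline n)=1$, take the least such $n$ and put
$$w_\beta=\beta(\mathsf b(\underline1))\cdots\beta(\mathsf b(\underline n)).$$
Call $\beta$ *faithful* if this $n$ exists and, for all $\gamma$ and all $\bar\imath\in[n]^m$, the bit $\beta(C_\gamma(\bar\imath))$ is the truth value of $\theta_\gamma(\bar\imath)$ in $w_\beta$.

**Lemma 1.** *Every unfaithful profile is realized. A faithful profile $\beta$ is realized iff $w_\beta\in L$.*

*Proof.* Let $v$ realize a faithful $\beta$. The numerals $\underline1,\dots,\underline n$ have position values of a single mode $\mu$. Their letters spell $w_\beta$, and the automaton accepts because $\underline n$ is designated. If $\mu=(\gamma,\epsilon)$, the marks give a tuple $\bar\imath$ at which $\theta_\gamma$ has truth value $\epsilon$, while $v(C_\gamma(\bar\imath))=1-\epsilon$. This contradicts faithfulness, so $\mu=\mathsf{run}$.

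Interpret $R(i_1,\dots,i_d)$ by the bit $t$ of $v(\mathsf h_R(\underline{i_1},\dots,\underline{i_d}))$. Whenever $\theta_\gamma(\bar\imath)$ holds, $C_\gamma(\bar\imath)$ is designated, so $\delta_\gamma(\bar\imath)$ holds. Thus $w_\beta\in L$.

To realize the profiles claimed, make the following choices.

- If $\beta$ is $0$ on all numerals, take any mode $(\gamma,\epsilon)$, place no marks, and put $n=\infty$.
- If faithfulness fails at $C_\gamma(\bar\imath)$, take the mode $(\gamma,\epsilon)$ where $\epsilon$ is the truth value of $\theta_\gamma(\bar\imath)$, and put each mark $j$ at $i_j$.
- If $\beta$ is faithful and $w_\beta\in L$, take the mode $\mathsf{run}$, no marks, and relations $\bar R$ witnessing $w_\beta\in L$.

Give the numerals up to $n$ the resulting position values, with letters $\beta(\mathsf b(\underline i))$ and with $e=1$ just at $n$. Give each application of $\mathsf h_R$ to these numerals the corresponding atom value. Its bit $e$ is given by $\beta$, and its bit $t$ is given by $R$ in the third case and is arbitrary otherwise. Give every other formula $A$ the plain value $\beta(A)$.

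All tables except item 5 are respected by construction. Item 5 imposes nothing in the first case. In the second it requires only $\beta(C_\gamma(\bar\imath))=1-\epsilon$, which holds. In the third it requires the value $0$ where $\delta_\gamma$ is false. There $\theta_\gamma$ is false too, so faithfulness gives the value $0$. ∎

**Theorem 1.** *Let $L\subseteq\{0,1\}^*$ be in NP, with $L$ and its complement $\overline L$ non-empty. Then $\overline L$ and $\mathrm{Ent}(\mathbb M_L)$ reduce to each other. The same holds for the ordinary single-conclusion consequence relation of $\mathbb M_L$.*

*Proof.* For a word $w$ of length $n\ge1$, let $\mathfrak s_w$ use $\mathsf Y$- and $\bar{\mathsf Y}$-entries to prescribe the following bits:

- $0$ for $\underline1,\dots,\underline{n-1}$, and $1$ for $\underline n$;
- $w_i$ for $\mathsf b(\underline i)$, for $i\in[n]$;
- the truth value of $\theta_\gamma(\bar\imath)$ in $w$ for $C_\gamma(\bar\imath)$, for all $\gamma$ and $\bar\imath\in[n]^m$.

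The profiles obeying $\mathfrak s_w$ are exactly the faithful ones with $w_\beta=w$, and such profiles exist. By Lemma 1, $\mathfrak s_w$ is valid iff $w\notin L$. Sending the empty word to a suitable fixed sequent, we have reduced $\overline L$ to $\mathrm{Ent}(\mathbb M_L)$. Prefixing ${\sim}$ exchanges $\mathsf Y$ and $\bar{\mathsf Y}$, so $\mathfrak s_w$ can be rewritten with exactly one $\bar{\mathsf Y}$-entry.

Conversely, take any sequent $\mathfrak s$. If it has an $\mathsf N$-entry, it is valid. Otherwise delete its $\bar{\mathsf N}$-entries and strip all leading ${\sim}$, exchanging attitudes accordingly. If some formula now carries both $\mathsf Y$ and $\bar{\mathsf Y}$, then $\mathfrak s$ is valid. If not, some profile obeys $\mathfrak s$. We can test in polynomial time whether $\mathfrak s$ includes some $\mathfrak s_w$, reading $w$ off the least accepted numeral and the $\mathsf b$-entries. If it does, then $\mathfrak s$ is valid iff $w\notin L$.

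If it does not, we claim that an unfaithful profile obeys $\mathfrak s$, so that $\mathfrak s$ is invalid. Take a profile $\beta$ obeying $\mathfrak s$, and suppose it is faithful, with word $w$ of length $n$. Some entry of $\mathfrak s_w$ is missing from $\mathfrak s$. As $\beta$ obeys both sequents, $\mathfrak s$ has no entry for that formula $A$. Flip $\beta$ at $A,{\sim}A,{\sim}{\sim}A,\dots$. The new profile still obeys $\mathfrak s$, and it is unfaithful in each case:

- If $A=C_\gamma(\bar\imath)$, the bit of $A$ is now wrong.
- If $A=\mathsf b(\underline i)$, the letter clause is wrong at $(i,\dots,i)$.
- If $A=\underline i$ with $i<n$, the word now ends at $i$, and the end clause is wrong at $(i,\dots,i)$.
- If $A=\underline n$, either no numeral has bit $1$, or the word ends later and the end clause is wrong at $(n,\dots,n)$.

The reduction outputs $w$ when $\mathfrak s_w$ is found, and a fixed member or non-member of $\overline L$ in the other cases. ∎

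**Corollary 1.** *If P ≠ NP, some finite total matrix has an entailment problem that is neither in P nor coNP-complete, and it is undecidable whether a given finite total matrix has entailment in P.*

*Proof.* The first claim follows from Ladner's theorem [19]. For the second, take a Turing machine $T$. Let $L_T$ consist of one fixed word and all codes $w$ of satisfiable Boolean formulas such that $T$ halts on empty input within $|w|$ steps. It is NP-complete if $T$ halts, and finite otherwise. The matrix $\mathbb M_{L_T}$ is computable from $T$. ∎

**Corollary 2.** *For every $\varepsilon>0$, some finite total matrix has coNP-complete entailment and a sound calculus in which every valid $\mathfrak s$ has a $\varnothing$-analytic proof of length $2^{O(|\mathfrak s|^\varepsilon)}$.*

*Proof.* Take $\mathbb M_L$ with $L$ NP-complete and $m\ge d/\varepsilon$. Use a unary judgment symbol $\mathsf V_a$ for each value $a$, with the rules
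$$\mathsf V_{a_1}(q_1),\dots,\mathsf V_{a_k}(q_k)\,/\,\{\mathsf V_b(\odot(\bar q)):b\in\odot(\bar a)\}.$$
Add $\mathsf V_a(q)/\mathsf Y(q)$ for designated $a$, and $\mathsf V_a(q),\mathsf Y(q)/\varnothing$ for the other values. Add also $\mathsf N(q)/\varnothing$, the rule $\mathsf Y(q),\mathsf Y({\sim}q)/\varnothing$, and the rule $\varnothing/\mathsf Y(q),\mathsf Y({\sim}q)$. The calculus is sound by Proposition 1.

The last three rules carry out the preprocessing in Theorem 1 in linear length, so it suffices to prove a valid $\mathfrak s_w$. Branch on the values of its $O(n^d)$ numerals and $\mathsf h_R$-subformulas, in order of size. Every other formula of $\mathfrak s_w$ has all its arguments among these. By validity, on each branch some single entry therefore cannot be met, and boundedly many further steps close the branch. The tree has $2^{O(n^d)}$ nodes, while $|\mathfrak s_w|\ge n^m$. ∎

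## 4 Proof Search over Tame Matrices

Reading the truth-tables themselves as constraint relations does not measure the difficulty of a logic.

**Example 1.** Take three values and one unary connective $\jmath$, with $\jmath(a)=V\setminus\{a\}$. Its table defines the NP-complete problem of 3-colouring. Yet the subformulas of a sequent form disjoint paths, so entailment is in P.

We use instead a structure on families of sets of values, a variant of the power structure of [15] applied twice.

For each constant $\mathsf c$, introduce an extra attitude $\mathsf c$, read in a component $X$ as $D_{\mathsf c}=\{\mathsf c^X\}$. Sequents that may use these attitudes are called *extended*.

**Definition 3.** The *template* $\mathbb B_X$ of a component $X$ has as elements the non-empty families $\mathcal S$ of non-empty subsets of $X$. Its relations are equality and the following.

- For each attitude $\alpha$, including the extra ones, $P_\alpha(\mathcal S)$ holds iff $\bigcup\mathcal S\subseteq D_\alpha$.
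- For each connective $\odot$ of arity $k\ge2$, $R_\odot(\mathcal S_1,\dots,\mathcal S_k,\mathcal T)$ holds iff $\odot^X(\bar a)\cap T\ne\varnothing$ for all $a_i\in\bigcup\mathcal S_i$ and all $T\in\mathcal T$.
- For each non-empty set $J$ of unary connectives, $R_J(\mathcal S,(\mathcal T_\jmath)_{\jmath\in J})$ holds iff, for every choice of $T_\jmath\in\mathcal T_\jmath$, some $S\in\mathcal S$ has $\jmath^X(a)\cap T_\jmath\ne\varnothing$ for all $a\in S$ and $\jmath\in J$.

A template is *maximal* if every template of $\mathbb M$ to which it has a homomorphism has a homomorphism back to it.

Every template maps to a maximal one. To a sequent $\mathfrak s$ we associate an instance $I_{\mathfrak s}$ on $\mathrm{sub}(\mathfrak s)$ with these constraints:

- $P_\alpha(A)$ for each entry $(\alpha,A)$, and $P_{\mathsf c}(\mathsf c)$ for each constant present;
- $R_\odot(\bar A,\odot(\bar A))$ for each subformula whose head has arity at least two;
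- $R_J(A,(\jmath(A))_{\jmath\in J})$ whenever $J=\{\jmath:\jmath(A)\in\mathrm{sub}(\mathfrak s)\}$ is non-empty.

**Lemma 2.** *The sequent $\mathfrak s$ has a countermodel in $X$ iff $I_{\mathfrak s}$ has a solution in $\mathbb B_X$.*

*Proof.* A countermodel $v$ gives the solution $A\mapsto\{\{v(A)\}\}$.

Conversely, let $A\mapsto\mathcal S_A$ be a solution. Going from larger to smaller formulas, use the constraints $R_J$ to choose $S_A\in\mathcal S_A$ with $\jmath^X(a)\cap S_{\jmath(A)}\neq\varnothing$ whenever $a\in S_A$ and $\jmath(A)\in\mathrm{sub}(\mathfrak s)$. Then, going from smaller to larger formulas, choose $v(A)\in S_A$ respecting the tables. This is possible by the choice just made, by $R_\odot$ and by $P_{\mathsf c}$. The constraints $P_\alpha$ ensure that $v$ meets every entry. ∎

**Lemma 3.** *If all maximal templates of $\mathbb M$ have bounded width, then $\mathbb M$ admits branch-free search.*

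*Proof.* We adapt the canonical Datalog program of [15]. Let $\ell\ge3$ bound the arities of the templates. For each component $X$ and each tuple $\bar a$ over $X$ of length at most $\ell$, take a judgment symbol $\mathsf{No}_{X,\bar a}$ of that arity. Write $\mathsf{No}_X$ when $\bar a$ is empty. To the rules (2), add:

1. $\alpha(q)\,/\,\mathsf{No}_{X,a}(q)$, for each of the four attitudes $\alpha$ and each $a\notin D_\alpha$;
2. $\varnothing\,/\,\mathsf{No}_{X,\bar ab}(\bar q,\odot(\bar q))$, for each connective or constant $\odot$ and each $b\notin\odot^X(\bar a)$;
3. $\mathsf{No}_{X,\bar a\circ\pi}(\bar q\circ\pi)\,/\,\mathsf{No}_{X,\bar a}(\bar q)$, for $\bar a\in X^k$ and $\pi:[j]\to[k]$ with $0\le j,k\le\ell$;
4. $\{\mathsf{No}_{X,\bar ab}(\bar q,q'):b\in X\}\,/\,\mathsf{No}_{X,\bar a}(\bar q)$;
5. $\{\mathsf{No}_X:X\text{ a component}\}\,/\,\varnothing$.

Given a valuation $v$ of a component $X_0$, interpret the four attitudes by $v$. Let $\mathsf{No}_{X,\bar a}(\bar A)$ be true iff $X\ne X_0$ or $v(\bar A)\ne\bar a$. All rules hold, so the calculus is sound.

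Let $\mathfrak s$ be valid. Restate its succedent, and saturate under rules 1–4 within $\mathrm{sub}(\mathfrak s)$. Suppose some $\mathsf{No}_X$ is not derived. Consider the maps $h$, from at most $\ell$ subformulas into $X$, for which $\mathsf{No}_{X,h(\bar A)}(\bar A)$ is not derived, where $\bar A$ enumerates the domain.

The empty map is among them. By rule 3, the enumeration is immaterial and the family is closed under restriction. Rule 4 gives the extension property. By rules 1–3, each $h$ respects the entries and tables within its domain. Hence the maps $A\mapsto\{\{h(A)\}\}$ form an $\ell$-strategy for $I_{\mathfrak s}$ in $\mathbb B_X$.

Compose this strategy with a homomorphism to a maximal template. Bounded width gives a solution there, and Lemma 2 gives a countermodel, a contradiction. So every $\mathsf{No}_X$ is derived, and rule 5 closes the branch. ∎

For the lower bounds we must pass from constraints back to sequents. A *system* $E$ over a finite set $Q$ has $n$ unknowns and a list of constraints, each imposing a non-empty ternary relation on three distinct unknowns. It has *degree* $d$ if every unknown occurs in at least one and at most $d$ constraints. It is *$\varepsilon$-far* if every assignment violates more than an $\varepsilon$-fraction of them.

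**Definition 4.** A sequent *$K$-encodes* $E$ if it has at most $Kn$ entries, each of size at most $K$, and there are a valuation $u$ and substitutions $\tau_\sigma$, for $\sigma\in Q^n$, such that:

- **(E1)** for each propositional variable $q$, the formula $\tau_\sigma(q)$ depends on at most $K$ coordinates of $\sigma$;
- **(E2)** for each entry there are at most $K$ constraints of $E$ such that $u\circ\tau_\sigma$ meets the entry whenever $\sigma$ satisfies them.

A sequent that encodes a satisfiable system is invalid. The next two lemmas are proved in the Appendix.

**Lemma 4.** *Let $\mathbb M$ be monadic or have no constants, and let $\mathbb B_X$ be a maximal template. Let $\xi$ be a minor-preserving map from its polymorphisms to operations on $Q$ that preserve a set $\mathcal R$ of ternary relations. For all $d$ and $0<\varepsilon<1$, there are $K$ and a polynomial-time map $E\mapsto\mathfrak s_E$ on systems of degree $d$ with relations in $\mathcal R$, such that $\mathfrak s_E$ $K$-encodes $E$ and is valid whenever $E$ is $\varepsilon$-far.*

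**Lemma 5.** *For each prime $p$ there are $d$ and, for all large $n$, a $\frac14$-far system $E_n$ of equations $x+y+z=c$ over $\mathbb Z_p$, of degree $d$ and with between $n$ and $2n$ unknowns, with the following property. If sequents $\mathfrak s_n$ $K$-encode $E_n$ for a fixed matrix and a fixed $K$, then for every sound calculus and every finite $\Psi$, all $\Psi$-analytic proofs of $\mathfrak s_n$ have length $2^{\Omega(n)}$.*

**Theorem 2.** *Let $\mathbb M$ be a finite matrix that is monadic, or deterministic, or has no constants.*

1. *Either $\mathbb M$ admits branch-free search or it is analytically hard, and it is decidable which.*
2. *A decidable condition on $\mathbb M$ places $\mathrm{Ent}(\mathbb M)$ in P when it holds, and makes it coNP-complete when it fails.*

*Proof.* Suppose first that $\mathbb M$ is monadic or has no constants. Its maximal templates are computable.

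If they all have bounded width, Lemma 3 applies. Otherwise Fact 1 provides a prime $p$ and a map $\xi$ for one of them. Lemma 4 turns the systems of Lemma 5 into valid sequents of size $O(n)$ that encode them, so $\mathbb M$ is analytically hard.

If all maximal templates have a Siggers polymorphism, then $\mathrm{Ent}(\mathbb M)$ is in P by Fact 2. Indeed, by Lemma 2, $\mathfrak s$ is valid iff $I_{\mathfrak s}$ has a solution in no maximal template. Otherwise Lemma 4 applies with $Q=\{0,1\}$ and all ternary relations. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable from $\varepsilon$-far 3-CNF formulas of degree five [16]. The former yield invalid sequents and the latter valid ones, so $\mathrm{Ent}(\mathbb M)$ is coNP-complete.

Now let $\mathbb M$ be deterministic. Form a constant-free matrix $\mathbb M^-$ by giving each constant a dummy argument, and let $\mathrm{er}$ erase these arguments. By determinism, the valuations of $\mathbb M^-$ are exactly the maps $v\circ\mathrm{er}$, for $v$ a valuation of $\mathbb M$. Thus erasure preserves validity, invalidity and encodings. Every $\Sigma$-sequent $\mathfrak s$ is the erasure of the sequent $\mathfrak s^-$ that uses one fresh variable $q$ in all dummy places. So the two entailment problems are equivalent, and Lemma 5 transfers the lower bound from $\mathbb M^-$ to $\mathbb M$.

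If instead Lemma 3 applies to $\mathbb M^-$, erase the dummy arguments in its calculus. The result is sound for $\mathbb M$ by the same interpretation. Erasing them in a branch-free proof of $\mathfrak s^-$, and replacing any remaining $q$ by a member of $\mathrm{sub}(\mathfrak s)$, gives a branch-free proof of $\mathfrak s$. ∎

**Example 2.** The four-valued matrix of [17, Example 1] has polynomial analytic proofs, so it admits branch-free search.

The two-valued matrix of the classical biconditional has entailment in P, by Gaussian elimination. It is nevertheless analytically hard. The equation $x+y+z=c$ over $\mathbb Z_2$ is encoded by a $\mathsf Y$- or $\bar{\mathsf Y}$-entry for $(x\leftrightarrow y)\leftrightarrow z$, where $\tau_\sigma(x)=q_{\sigma(x)}$ and $u(q_i)=i$. So analytic calculi miss some tractable logics, however many dimensions are added.

## 5 Conclusion

Finite non-deterministic matrices realize every non-trivial coNP problem. Monadicity, determinism and the absence of constants each suffice to reduce the possibilities to P and coNP-completeness. Monadicity, which serves in [17] to make axiomatization possible, thus also limits how complexity can behave. For tame matrices, rules with at most one succedent account for every case in which some sound finite calculus has polynomial analytic proofs of all valid sequents. If P ≠ NP, Corollaries 1 and 2 show that both parts of Theorem 2 fail without tameness.

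Our lower bound differs from that of [3] in two ways. It concerns resolution over rule instances, whereas [3] also treats stronger proof systems. On the other hand, one family of sequents defeats every sound choice of auxiliary judgments, connectives and rules.

The results have limits. Theorem 2 concerns the full entailment relation and does not classify single-conclusion fragments. Its positive half uses auxiliary judgments, and its negative half says nothing about non-analytic proofs. In Theorem 1 the number of truth-values depends on the problem, and we do not know whether a fixed number would suffice.

## References

1. M. Alekhnovich. Lower bounds for k-DNF resolution on random 3-CNFs. *Computational Complexity* 20, 2011.
2. S. Anantharaman, P. Narendran, M. Rusinowitch. Closure properties and decision problems of dag automata. *Inf. Process. Lett.* 94, 2005.
3. A. Atserias, J. Ochremiak. Proof complexity meets algebra. *ACM Trans. Comput. Log.* 20, 2019.
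4. M. Baaz, O. Lahav, A. Zamansky. Finite-valued semantics for canonical labelled calculi. *J. Autom. Reasoning* 51, 2013.
5. L. Barto. The collapse of the bounded width hierarchy. *J. Log. Comput.* 26, 2016.
6. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68, 2021.
7. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61, 2014.
8. L. Barto, A. Krokhin, R. Willard. Polymorphisms, and how to use them. *Dagstuhl Follow-Ups* 7, 2017.
9. L. Barto, J. Opršal, M. Pinsker. The wonderland of reflections. *Israel J. Math.* 223, 2018.
10. E. Ben-Sasson, A. Wigderson. Short proofs are narrow – resolution made simple. *J. ACM* 48, 2001.
11. O. Beyersdorff, A. Meier, M. Thomas, H. Vollmer. The complexity of propositional implication. *Inf. Process. Lett.* 109, 2009.
12. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
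13. C. Caleiro, P. Filipe, S. Marcelino. Equivalence of finite non-deterministic logical matrices is undecidable. arXiv:2412.14057, 2024.
14. T. Eiter, G. Gottlob, Y. Gurevich. Normal forms for second-order logic over finite structures, and classification of NP optimization problems. *Ann. Pure Appl. Logic* 78, 1996.
15. T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
16. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
17. V. Greati, S. Marcelino, J. Marcos. Proof search on bilateralist judgments over non-deterministic semantics. *TABLEAUX*, 2021. arXiv:2107.08349.
18. M. Kozik, A. Krokhin, M. Valeriote, R. Willard. Characterizations of several Maltsev conditions. *Algebra Universalis* 73, 2015.
19. R. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22, 1975.
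20. P. Mayr. On the complexity dichotomy for the satisfiability of systems of term equations over finite algebras. *MFCS*, 2023.
21. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.
22. N. Segerlind, S. Buss, R. Impagliazzo. A switching lemma for small restrictions and lower bounds for k-DNF resolution. *SIAM J. Comput.* 33, 2004.
23. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67, 2020.

## A Proofs of the Technical Lemmas

### A.1 Proof of Lemma 4

Write $\mathbb B=\mathbb B_X$. "Bounded" means bounded independently of $E$. We turn $E$ into an instance, unfold the instance into an acyclic graph, and turn the graph into formulas.

**Step 1: the instance.** We use the long-code construction (see [6]). The instance $I$ has a copy of the power $\mathbb B^Q$ for each unknown, and a copy of $\mathbb B^\rho$ for each constraint $e$ with relation $\rho\subseteq Q^3$. Suppose $z$ is the $i$-th unknown of $e$, and let $\pi_i:\rho\to Q$ be the projection. Add an equality constraint between each $b$ in the copy for $z$ and $b\circ\pi_i$ in the copy for $e$. Then $I$ has $O(n)$ elements, each in at most $d'$ constraints, with $d'$ bounded.

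For $\sigma\in Q^n$, define $g_\sigma:I\to\mathbb B$ as follows. On the copy for $z$, evaluate at $\sigma(z)$. On the copy for $e$, evaluate at the triple that $\sigma$ assigns to $e$ if that triple lies in $\rho$, and at a fixed member of $\rho$ otherwise. Each value of $g_\sigma$ depends on at most three coordinates. Constraints inside the copies always hold, and the equalities at $e$ hold if $\sigma$ satisfies $e$.

*Claim 1. There is $\eta>0$ such that, if some map $g$ from $I$ to a template $\mathbb B_{X'}$ violates at most $\eta|I|$ constraints, then $E$ is not $\varepsilon$-far.*

Call $e$ *clean* if $g$ violates nothing in its copy, in the copies for its unknowns, or between these. Each violation affects boundedly many $e$. So for small $\eta$, all but at most an $\varepsilon$-fraction are clean.

The diagonal of the copy for a clean $e$ gives a homomorphism $\mathbb B\to\mathbb B_{X'}$. By maximality there is one back, and after composing with it we may assume that $g$ maps into $\mathbb B$. For clean $e$ with $i$-th unknown $z$, the restrictions $f_e,f_z$ of $g$ are polymorphisms with $f_z=f_e^{\pi_i}$. Put $\sigma(z)=\xi(f_z)(\mathrm{id}_Q)$ for such $z$, and define $\sigma$ arbitrarily elsewhere. Then $\sigma(z)=\xi(f_e)(\pi_i)$. Since $\xi(f_e)$ preserves $\rho$, the assignment $\sigma$ satisfies every clean $e$. This proves the claim.

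**Step 2: the graph.** Two elements of $I$ are adjacent if they share a constraint, and distances refer to this adjacency. Choose $H$ with $d'2^{|V|}/H\le\eta/2$. Let $b_H$ bound the size of balls of radius $H$, and choose $T$ with $d'b_H|V|/T\le\eta/2$.

A *plan* is a finite rooted tree. Its non-root vertices are labelled by elements of $I$, and its edges by unary connectives, with distinct labels on the edges leaving each vertex. A *run* on a plan assigns values of a component to the vertices, respecting the table of $\jmath$ along each $\jmath$-edge.

Let $F_0(x)$ contain just the one-vertex plan. Let $F_{h+1}(x)$ consist of:

- the plans in $F_h(x)$, and those in $F_h(x')$ for each $x'$ joined to $x$ by an equality constraint;
- for each constraint $R_J(x,(x_\jmath)_{\jmath\in J})$ and each choice of $f_\jmath\in F_h(x_\jmath)$, the plan whose root has, for each $\jmath\in J$, a $\jmath$-edge to a copy of $f_\jmath$ with its root labelled $x_\jmath$.

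All labels in a plan of $F_h(x)$ are within distance $h$ of $x$. A *block of type* $(x,f)$, for $f\in F_H(x)$, is a fresh copy of $f$ with its root labelled $x$. The graph $G$ is made of blocks of levels $0,\dots,T$. We define it together with sets $Z_t(x)$ of nodes.

- Level $0$ has one block of each type. The set $Z_0(x)$ consists of its nodes labelled $x$.
- Level $t+1$ has one block of type $(x,f)$ for each constraint $R_\odot(y_1,\dots,y_k,x)$, each choice of $\nu_i\in Z_t(y_i)$, and each $f\in F_H(x)$. This block has the *definition* $\odot(\nu_1,\dots,\nu_k)$.
- $Z_{t+1}(x)$ is the union of $Z_t(x)$, the sets $Z_t(x')$ for $x'$ joined to $x$ by equality, and the set of nodes of level $t+1$ labelled $x$.

By induction on the level, each label occurs boundedly often and the sets $Z_t(x)$ have bounded size. Moreover, the nodes in $Z_t(x)$, and the blocks from which they are built, have labels at bounded distance from $x$.

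An *evaluation* of $G$ in a component is a map $w$ that is a run on each block and gives the root of a block defined by $\odot(\bar\nu)$ a value in $\odot(w(\bar\nu))$. It is *correct* if $w(Z_T(x))\subseteq D_\alpha$ for each constraint $P_\alpha(x)$.

*Claim 2. If $G$ has a correct evaluation $w$ in some component $X'$, then $E$ is not $\varepsilon$-far.*

The non-empty sets $U_t(x)=w(Z_t(x))$ increase with $t$, so each changes at most $|V|$ times. Fix $t<T$ such that $U_t(x)\ne U_{t+1}(x)$ for at most $|V||I|/T$ elements, and write $U=U_t$.

For $f\in F_H(x)$, let $S(x,f)$ be the set of $a\in U(x)$ that are root values of runs on $f$ in which each vertex labelled $y$ has its value in $U(y)$. The block of level $0$ shows that $S(x,f)$ is non-empty. The families
$$\mathcal S_h(x)=\{S(x,f):f\in F_h(x)\}$$
increase with $h$. Fix $h<H$ such that $\mathcal S_h(x)\ne\mathcal S_{h+1}(x)$ for at most $2^{|V|}|I|/H$ elements. Put $g(x)=\mathcal S_h(x)$. The one-vertex plan shows that $\bigcup g(x)=U(x)$.

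Call $x$ *stable* if $\mathcal S_h(x)=\mathcal S_{h+1}(x)$ and $U_t(y)=U_{t+1}(y)$ for all $y$ within distance $H$ of $x$. By the choice of $H$ and $T$, at most $\eta|I|$ constraints involve an unstable element. The map $g$ satisfies all the others:

- For $P_\alpha(x)$, correctness gives $U(x)\subseteq D_\alpha$.
- For $R_\odot(\bar y,x)$, take $a_i\in U(y_i)$ and $f\in F_h(x)$. Choose $\nu_i\in Z_t(y_i)$ with $w(\nu_i)=a_i$. In the corresponding block of level $t+1$, each node labelled $y$ has its value in $U_{t+1}(y)=U(y)$. Its root value therefore lies in $\odot^{X'}(\bar a)\cap S(x,f)$.
- For $R_J(x,(x_\jmath))$, take $f_\jmath\in F_h(x_\jmath)$ and combine them into $f\in F_{h+1}(x)$. Then $S(x,f)\in g(x)$ by stability. A run witnessing $a\in S(x,f)$ supplies a member of $\jmath^{X'}(a)\cap S(x_\jmath,f_\jmath)$ for each $\jmath$.
- For $x=x'$, we have $U(x')\subseteq U_{t+1}(x)=U(x)$, and symmetrically. So $S(x,f)=S(x',f)$ for $f\in F_h(x')$. Hence $g(x')\subseteq\mathcal S_{h+1}(x)=g(x)$, and symmetrically.

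Claim 1 now gives Claim 2.

*Claim 3. Every map $g:I\to\mathbb B$ determines an evaluation $w_g$ in $X$ such that $w_g(\nu)$ depends only on $g$ within bounded distance of the label of $\nu$. If $g$ satisfies the constraints within a certain bounded distance of $x$, then $w_g(Z_T(x))\subseteq\bigcup g(x)$.*

Call a run *fitting* if each vertex labelled $y$ has its value in $\bigcup g(y)$. Treat the blocks in order of level. By totality, each block has a run compatible with the values of its arguments. Among these, choose the first fitting run in a fixed order, or the first run if none fits. This gives the stated dependence.

Suppose $g$ satisfies the constraints within distance $h$ of $x$, and let $f\in F_h(x)$. Then there is $S\in g(x)$ all of whose members are root values of fitting runs on $f$. This follows by induction on $h$. The one-vertex and equality cases are immediate, and the remaining case is the definition of $R_J$.

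Now use induction on $t$ to show $w_g(Z_t(x))\subseteq\bigcup g(x)$, enlarging the required radius by $2H+1$ at each level. A block of level $0$ has a fitting run because $S$ is non-empty. For a block arising from $R_\odot(\bar y,y)$, the argument values lie in the sets $\bigcup g(y_i)$ by induction. So $R_\odot$ provides a root value in $S$, and hence a fitting run. Nodes inherited along an equality are covered because $g(x)=g(x')$. This proves Claim 3.

**Step 3: the formulas.** Different blocks may have the same definition, whereas a formula has only one value. We separate such blocks by making many copies of their arguments.

Let $m$ bound the number of blocks sharing a definition, let $r$ bound the number of runs on a block, and let $k^*\ge2$ bound the arities. Put $\kappa_0=1/r$ and $\kappa_{t+1}=\kappa_t^{k^*}/(2mr)$. There is a constant $N\ge2m$ with this property:

> (∗) If $2\le k\le k^*$ and $C_1,\dots,C_k$ are finite sets of size at least $N$, their product can be partitioned into $m$ classes so that every box $W_1\times\dots\times W_k$, with $W_l\subseteq C_l$ and $|W_l|\ge\kappa_T|C_l|$, has at least a $1/(2m)$-fraction of its points in each class.

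Indeed, put $\Pi=\prod_l|C_l|$. Since $k\ge2$, there are at most $2^{k\Pi/N}$ boxes. By the Chernoff bound, a random partition fails with probability at most $m2^{k\Pi/N}\exp(-\kappa_T^k\Pi/(8m))$, which is below $1$ for large $N$.

We give each block an index set, also denoted $C(\nu)$ for any of its nodes $\nu$, and define a formula $\nu[i]$ for each $i\in C(\nu)$.

- A block of level $0$ has index set $[N]$. Its root gives $N$ fresh propositional variables.
- For each definition $\odot(\nu_1,\dots,\nu_k)$, partition $\prod_lC(\nu_l)$ by (∗). Give different classes, as index sets, to the blocks with that definition. For the root $\nu$ of such a block, put $\nu[(i_1,\dots,i_k)]=\odot(\nu_1[i_1],\dots,\nu_k[i_k])$.
- If a $\jmath$-edge leads from $\nu$ to $\nu'$, put $\nu'[i]=\jmath(\nu[i])$.

Each class has at least $N^2/(2m)\ge N$ members, so (∗) remains applicable. All index sets have bounded size, so the partitions can be found by exhaustive search. The set $\Phi$ of all $\nu[i]$ is closed under subformulas.

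The map $(\nu,i)\mapsto\nu[i]$ is injective, by induction on formulas. For a unary head, a node has at most one outgoing $\jmath$-edge. For any other head, the arguments determine the definition and the index, and the class of the index determines the block. Hence every evaluation $w$ gives a table-respecting map $\nu[i]\mapsto w(\nu)$ on $\Phi$.

Conversely, let $v$ be a valuation of a component. For each block of level $t$ we find a subset $W$ of its index set, of density at least $\kappa_t$, on which the run $(v(\nu[i]))_\nu$ does not depend on $i$. At level $0$, take a most frequent run. At level $t+1$, first keep only the indices whose coordinates lie in the sets $W$ of the arguments. By (∗), these have density at least $\kappa_t^{k^*}/(2m)$. Then take a most frequent run among them. The chosen runs form an evaluation $w$ of $G$ in which each $w(\nu)$ equals some $v(\nu[i])$.

**Step 4: the sequent.** Let $\mathfrak s$ be the extended sequent with the entries $(\alpha,\nu[i])$, for all constraints $P_\alpha(x)$, all $\nu\in Z_T(x)$ and all $i\in C(\nu)$. It has $O(n)$ entries of bounded size and is computable in polynomial time. A countermodel in any component gives a correct evaluation. So by Claim 2 there is no countermodel when $E$ is $\varepsilon$-far.

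For $\sigma\in Q^n$, put $v_\sigma(\nu[i])=w_{g_\sigma}(\nu)$. By Step 1 and Claim 3, each $v_\sigma(A)$ depends on a bounded set of coordinates of $\sigma$. Also, $v_\sigma$ meets any given entry provided $\sigma$ satisfies a bounded set of constraints that depends only on the entry.

Each member of $\Phi$ contains a propositional variable, and each variable $q$ occurs in boundedly many members. Let $O(q)$ be the union of the coordinate sets of those members. For $q\in\Phi$, let $\tau_\sigma(q)$ be a variable indexed by the pair $(q,\sigma|_{O(q)})$, with distinct variables for distinct pairs. Let $\tau_\sigma$ fix all other variables.

For $A\in\Phi$, the formula $\tau_\sigma(A)$ determines both $A$ and $v_\sigma(A)$. Thus $u(\tau_\sigma(A))=v_\sigma(A)$ defines a table-respecting map on a subformula-closed set. Extend it to a valuation $u$ of $X$. Then (E1) and (E2) hold.

If there are no constants, take $\mathfrak s_E=\mathfrak s$. If $\mathbb M$ is monadic, obtain $\mathfrak s_E$ by replacing each extra entry $(\mathsf c,A)$ with $\Delta_a(A)\cup\Delta_a(\mathsf c)$, where $a=\mathsf c^X$. By (1), the new entries imply the old one in every component, and are equivalent to it in $X$. So both conclusions are preserved. ∎

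### A.2 Proof of Lemma 5

Steps 1 and 2 use expansion as in [10, 21], and Step 4 adapts the small-restriction method of [1, 22]. Step 5 uses substitution-invariance to handle an arbitrary calculus.

**Step 1: the systems.** Fix an integer $C>16\ln p$, and choose $Cn$ independent random three-element sets of $n$ unknowns. The probability that some $t$ of them cover at most $s=\lfloor7t/4\rfloor\le n$ unknowns is at most
$$\binom{Cn}{t}\binom ns\Big(\frac sn\Big)^{3t}\le\big(c_0(t/n)^{1/4}\big)^t,$$
where $c_0$ depends only on $C$. For small $\gamma>0$, the sum over $1\le t\le\gamma n$ is below $1$. Fix a choice avoiding all these events. Counting occurrences gives:

> (†) Among any $t\le\gamma n$ triples, at least $t/2$ unknowns occur exactly once.

Discard unused unknowns, and split the others into as few copies as possible with at most $d=3C$ occurrences each. This preserves (†) and leaves between $n$ and $2n$ unknowns.

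Turn each triple into an equation $x+y+z=c$ with $c$ random. A fixed assignment violates at most a quarter of the equations with probability at most $e^{-Cn/8}$. As $p^{2n}e^{-Cn/8}<1$, some choice $E_n$ is $\frac14$-far.

**Step 2: consistent assignments.** Put $\omega=\gamma n/4$. For a set $W$ of at most $\omega$ unknowns, let $\Lambda_W$ be the set of formal linear combinations of at most $\gamma n$ equations whose resulting left side involves only $W$.

By (†), each member uses at most $2|W|\le\gamma n/2$ equations, so $\Lambda_W$ is a vector space. Again by (†), its non-zero members have non-zero left sides. Hence it defines a non-empty affine space $\mathcal A_W\subseteq\mathbb Z_p^W$. If $W\subseteq W'$ and $|W'|\le\omega$, the members of $\Lambda_{W'}$ that involve only $W$ form $\Lambda_W$. So $\mathcal A_{W'}$ projects onto $\mathcal A_W$.

Call the members of these spaces *consistent*. They are closed under restriction, extend to any larger domain of size at most $\omega$, and satisfy the equations of $E_n$ within their domains.

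**Step 3: independence.** *For each $k$ there is $\kappa>0$ with the following property. Among any $M$ disjoint sets $U_i$ of at most $k$ unknowns, of total size at most $\omega$, there are at least $\kappa M$ whose union $U$ satisfies $\mathcal A_U=\prod_i\mathcal A_{U_i}$.*

Call a member of $\Lambda_{\bigcup U_i}$ a *link* if its equations are connected through shared unknowns and its left side meets $j\ge2$ of the sets. By (†), it uses at most $2kj$ equations. Since the degree is bounded, at most $MD^j$ links meet exactly $j$ sets, where $D$ depends only on $k$, $d$ and $p$.

Select each set independently with probability $\theta$. For small $\theta$, the expected number of links all of whose sets are selected is at most
$$M\sum_{j\ge2}(D\theta)^j\le\theta M/2.$$
Delete one set for each such link. Some outcome leaves at least $\theta M/2$ sets, with union $U$. Each member of $\Lambda_U$ is the sum of its connected parts. These lie in $\Lambda_U$ and are not links, so each lies in some $\Lambda_{U_i}$. This gives the product decomposition.

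**Step 4: a random restriction.** Put each unknown into $W$ independently with probability $\pi=\gamma/40$. Then $|W|\le\omega/2$ except with probability $2^{-\Omega(n)}$. If $|W|\le\omega/2$, choose $h$ uniformly from $\mathcal A_W$. Otherwise put $h=\varnothing$.

Let $F$ be a set of partial assignments, called *terms*. A decision tree querying unknowns *decides $F$ under $h$* if, for the set $\zeta$ of answers on each branch, one of the following holds:

- $h\cup\zeta$ includes a term of $F$;
- no consistent assignment that includes $h\cup\zeta$ includes a term of $F$.

*For all $k$ and $\delta>0$ there is $c>0$ such that, for large $n$ and every set $F$ of terms on at most $k$ unknowns each, some tree of depth at most $\delta n$ decides $F$ under $h$ with probability at least $1-2^{-cn}$.*

We use induction on $k$, the case $k=0$ being trivial. Let $c'$ work for $k-1$ and $\delta/2$. Choose $\beta>0$ with
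$$k\beta\le\min(\delta/2,\gamma/16)\qquad\text{and}\qquad p^{k\beta}\le2^{c'/2}.$$
Discard the inconsistent terms. We may assume that no term is empty. Take a maximal family of terms with disjoint domains.

Suppose it has at least $\beta n$ members. Apply Step 3 to the domains of $\lceil\beta n\rceil$ of them. Given $W$ with $|W|\le\omega/2$, the restrictions of $h$ to the retained domains inside $W$ are independent and uniform on their spaces. Each equals its term with probability at least $p^{-k}$. Each domain lies inside $W$ independently, with probability at least $\pi^k$. So $h$ includes a term except with probability at most
$$2^{-\Omega(n)}+\big(1-(\pi/p)^k\big)^{\kappa\beta n}.$$
When it does, a tree of depth $0$ suffices.

Otherwise, the union $O$ of the family's domains has at most $k\beta n$ unknowns and meets every term. For $\zeta\in\mathbb Z_p^O$, let $F_\zeta$ consist of the terms compatible with $\zeta$, with their parts in $O$ removed. These have at most $k-1$ unknowns. Except with probability $p^{k\beta n}2^{-c'n}\le2^{-c'n/2}$, every $F_\zeta$ is decided under $h$ by a tree of depth at most $\delta n/2$. Querying $O$ and continuing with these trees decides $F$ under $h$. This completes the induction.

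**Step 5: proofs.** Let $u$ and $\tau_\sigma$ witness that $\mathfrak s_n$ encodes $E_n$. Fix a sound calculus, and let $\mathcal J$ be the truth assignment that Proposition 1 gives for $u$. Call a judgment *true under $\sigma$* if $\mathcal J$ makes its image under $\tau_\sigma$ true.

Rule instances are closed under substitution, so every rule instance is true under every $\sigma$. By (E2), the unit clause of an entry is true under $\sigma$ whenever $\sigma$ satisfies the at most $K$ equations belonging to that entry.

Consider a $\Psi$-analytic proof of $\mathfrak s_n$. Each of its judgments contains boundedly many propositional variables. By (E1), the truth of each depends on a set of at most $k$ unknowns, its *support*, where $k$ is independent of $n$. For a clause $\chi$, let $F_\chi$ consist of the assignments to the support of a literal of $\chi$ that make that literal true.

Take $c$ from Step 4 with $\delta=\gamma/32$, and suppose that the proof has fewer than $2^{cn}$ clauses. Fix $h$ under which every $F_\chi$ is decided by a tree of depth at most $\delta n$. Say that a consistent assignment *blocks* $\chi$ if none of its consistent extensions includes a term of $F_\chi$.

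We walk back from the empty clause, keeping a consistent extension of $h$ that has at most $\delta n$ further unknowns and blocks the current clause. Initially $h$ will do. Suppose the current clause $\chi$ is the resolvent of $\chi_1$ and $\chi_2$. Extend the assignment consistently along both of their decision trees. This is possible because $\omega/2+3\delta n<\omega$.

If both branches supplied a term, the extension would make a literal of each premise true. These cannot be the two complementary literals resolved upon, so one of them belongs to $\chi$. This contradicts blocking. Hence one branch $\zeta$ is such that $h\cup\zeta$ blocks its premise. It is consistent, being a restriction of the extension, and we move to that premise.

Eventually an initial clause is blocked. Extend the assignment consistently to the supports of its boundedly many literals and, for an entry, to the unknowns of its equations. There is room for this when $n$ is large. Every total $\sigma$ extending the result makes the clause true. So the result includes a term of that clause, a contradiction. The proof therefore has at least $2^{cn}$ clauses. ∎
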